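# On the Worst Case Number of Experiments Used by Greedy Strategies for Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed sequence of $\lfloor\log_2 N\rfloor+1$ experiments identifies any causal DAG on $N$ variables, given an independence oracle, interventions of unrestricted size, and no latent variables, selection bias or feedback. We show that, in the same setting, choosing experiments greedily can be far slower. For suitable prior knowledge, the rule that minimizes the largest surviving set of DAGs needs $\Omega(N/\log N)$ experiments where two suffice. Over all sets of Markov equivalent candidates, its worst case is $\Theta(\log^2N)$. The rule that maximizes expected information can need $N-1$ experiments to reach certainty, under a concentrated prior that factors over edges. Even under the uniform prior on a whole Markov equivalence class, with at most two parents per variable, it can need $\Omega(\log N/\log\log N)$ experiments with probability tending to one, where again two suffice. All the lower bounds hold however ties are broken.

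## 1 THE PROBLEM

Eberhardt, Glymour and Scheines (2005) showed that $\lfloor\log_2N\rfloor+1$ experiments identify any directed acyclic graph (DAG) on $N$ variables when each experiment may randomize any set of variables. Their experiments can be fixed in advance. They also suggest choosing each experiment to shrink the set of remaining graphs as much as possible, note that prior knowledge may allow savings, and offer their bound as a benchmark for heuristics. We measure the greedy heuristic against that benchmark.

Greedy selection is widely used. Murphy (2001) and Tong and Koller (2001) choose the intervention with the largest expected information. He and Geng (2008) propose a maximum entropy criterion and a minimax criterion for single interventions. Sussex, Krause and Uhler (2021) study information objectives for simultaneous interventions, with guarantees on the objective achieved within a fixed budget. By contrast, Hauser and Bühlmann (2014), proving a conjecture of Eberhardt (2008), show that $\lceil\log_2\omega\rceil$ experiments resolve a Markov equivalence class whose largest undirected clique has size $\omega$.

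The closest negative result we know is that of Greenewald et al. (2019). For causal trees, single interventions and finite samples, they show that maximizing information can be exponentially suboptimal. With an oracle and simultaneous interventions, however, both rules studied here orient a tree in one experiment. Misleading a greedy rule with decoy hypotheses is also a familiar device in the theory of decision trees (Kosaraju, Przytycka and Borgstrom, 1999; Dasgupta, 2004), and we borrow it. The difficulty here is that we cannot design the tests. All $2^N$ experiments are always available, and a logarithmic number of them distinguish all hypotheses.

We keep the assumptions of Eberhardt et al. An *experiment* is a set $I$ of variables, possibly empty. Let $G_I$ be the DAG $G$ with all edges into $I$ removed. The *outcome* is the set of independence relations implied by $G_I$. Equivalently, it is the skeleton of $G_I$ together with its unshielded colliders (Verma and Pearl, 1990).

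Prior knowledge is a set $\mathbf C$ of *candidate* DAGs containing the truth. An experiment partitions the candidates into *classes* according to their outcomes, and the class of the true graph survives. We study two rules, each repeated until one candidate remains.

- The **minimax rule** chooses an experiment whose largest class is as small as possible.
- The **information rule** is given a prior with support $\mathbf C$. It chooses an experiment whose outcome has the largest entropy under the current posterior. Since the graph determines the outcome, this maximizes the expected information about the graph.

How many experiments can these rules use? We allow exact optimization and any method of breaking ties. When the candidates are Markov equivalent, the passive observation that might have established this is not counted. Logarithms are to base 2.

## 2 THE CASE OF TWO PARENTS

We first give an example that needs no special prior knowledge. The candidates are a whole Markov equivalence class and the prior is uniform. The method recurs in Section 3: we enlarge a problem so that the greedy experiment reveals nothing about the original problem, and then repeat.

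Say that $I$ *separates* two variables if it contains exactly one of them. An edge is *cut* if its ends are separated. The following fact is known (Hauser and Bühlmann, 2012).

**Lemma 2.1** *Markov equivalent DAGs $G,G'$ have the same outcome under $I$ if and only if they agree on every cut edge.*

**Proof:** A cut edge survives exactly when it points out of $I$, so the outcome reveals its direction.

Conversely, if the cut edges agree, then $G_I$ and $G'_I$ have the same skeleton. Let $a\to c\leftarrow b$ be an unshielded collider of $G_I$, so that $c\notin I$. If $a,b$ are nonadjacent in $G$, the collider occurs in $G'$ and hence in $G'_I$. Otherwise, say $a\to b$ in $G$ with $b\in I$. Then $b\to c$ is cut, and so is one of $a\to c$ and $a\to b$. By acyclicity $G'$ contains both $a\to c$ and $b\to c$, and so does $G'_I$. □

A *2-tree* is a graph grown from one edge by repeatedly adding an *ear*, that is, a new vertex adjacent to the two ends of an existing edge. It is standard that a 2-tree can be grown from any one of its edges. Let $\mathbf C(H)$ be the Markov equivalence class of DAGs that have the 2-tree $H$ as skeleton and have no unshielded collider. In these DAGs every variable has at most two parents.

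**Lemma 2.2** *The class $\mathbf C(H)$ consists of one DAG $G(u,v)$ for each ordered pair of adjacent vertices. In this DAG $u$ has no parent, $v$ has only the parent $u$, and all other vertices have two parents. Moreover,*

1. *$G(u,v)$ and $G(v,u)$ differ only in the edge $uv$;*
2. *if $uvw$ is a triangle, $G(u,v)$ and $G(u,w)$ differ only in the edge $vw$.*

**Proof:** To obtain $G(u,v)$, grow $H$ from $u\to v$ and direct both new edges into each ear.

Conversely, a 2-tree on $n$ vertices has $2n-3$ edges. So the in-degrees of any member of $\mathbf C(H)$, in topological order, must be $0,1,2,\ldots,2$. Let $u,v$ be the first two vertices, and grow $H$ from $uv$. The last ear has degree two and so is a sink. Removing it and repeating shows that the DAG is $G(u,v)$.

For 1, exchange $u$ and $v$ at the start of a topological order. For 2, note that $G(u,v)$ has a topological order beginning $u,v,w$, and exchange $v$ and $w$. □

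Fix an integer $\lambda\ge4$ and let $H_0$ be a single edge. Call the two edges of an ear *children* of the edge on which it is placed. For an edge $f$ of $H_j$, let $a_f$ be its number of descendants in $H_j$, including itself. Obtain $H_{j+1}$ by placing $\lambda a_f$ new ears on every edge $f$ of $H_j$.

Call the vertices and edges of $H_j$ *old*, and call $G(u,v)\in\mathbf C(H_{j+1})$ old if $uv$ is old. In the old DAGs every new ear is a sink, so they form a copy of $\mathbf C(H_j)$.

**Lemma 2.3** *Let $M=|\mathbf C(H_j)|$ and suppose $\lambda>2\log(eM)$. Under the uniform prior on $\mathbf C(H_{j+1})$, the information rule separates all old vertices from all new ones. The old DAGs form exactly one class of this experiment.*

**Proof:** Under a uniform prior the rule minimizes
$$\Phi(I)=\sum_G\log|\text{class of }G\text{ under }I|.$$
Let $I_0$ be the set of old vertices, and let $P$ be the number of new ears. This experiment reveals exactly the edges at the new ears, so the old DAGs form one class. Each new ear $w$ on $uv$ contributes the classes $\{G(u,w)\}$, $\{G(v,w)\}$ and $\{G(w,u),G(w,v)\}$. Hence
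$$\Phi(I_0)=M\log M+2P.$$

Now let $I$ cut a nonempty set $F$ of old edges. Consider first the four DAGs belonging to a new ear $w$ on $uv$.

If $uv$ is uncut, then $G(w,u)$ and $G(w,v)$ share a class and contribute at least 2 to $\Phi(I)$.

If $uv$ is cut, say $w$ is on the side of $v$. Then $G(v,w)$ and $G(w,v)$ share a class and contribute at least 2. In addition, $G(u,w)$ is in the class of $G(u,v)$. So if $p$ of the $n=\lambda a_{uv}$ new ears on $uv$ are on the side of $v$, we obtain a further contribution of at least
$$p\log p+(n-p)\log(n-p)\ge n\log(n/2)\ge n.$$

Next consider the old DAGs. Let $x$ be the number of them whose edge is a descendant of an edge in $F$. Then $x\le2\sum_{f\in F}a_f$. If an edge and its child are both uncut, their whole triangle is uncut, and by Lemma 2.2 its six DAGs share a class. The other $M-x$ old DAGs therefore lie in one class. By convexity they contribute at least
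$$(M-x)\log(M-x)\ge M\log M-x\log(eM).$$
Adding the contributions gives
$$\Phi(I)-\Phi(I_0)\ge\sum_{f\in F}a_f\bigl(\lambda-2\log(eM)\bigr)>0.$$

So an optimal experiment has all old vertices on one side, and its classes are unions of classes of $I_0$. If a new ear $w$ on $uv$ were on that side too, the classes of $G(u,w)$ and $G(u,v)$ would merge and $\Phi$ would increase. Only $I_0$ and its complement remain. □

**Theorem 2.4** *For all large $N$ there is a Markov equivalence class on $N$ variables, with at most two parents per variable, for which the following hold.*

1. *Two fixed experiments identify every member.*
2. *Under the uniform prior, with probability tending to one, the information rule still leaves at least $N^{1/11}$ edges with independent, uniformly random directions after*
$$t=\left\lfloor\frac{\log N}{5\log\log N}\right\rfloor$$
*experiments.*

**Proof:** Put $\lambda=\lceil3\log N\rceil$. Each edge of $H_j$ is a descendant of at most $j+1$ edges. So for $j<t$ and large $N$,
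$$|E(H_{j+1})|\le(1+2\lambda t)\,|E(H_j)|\le(\log N)^2\,|E(H_j)|.$$
Thus $H_t$ has at most $N^{2/5}$ edges, and Lemma 2.3 applies at every level. Take as skeleton $\lfloor\sqrt N\rfloor$ disjoint copies of $H_t$, with isolated variables added to reach $N$, and allow no unshielded colliders.

A 2-tree can be properly colored with three colors. Randomizing the first color and then the second cuts every edge, which proves 1.

The copies are independent under the prior and remain so under every posterior. The entropy of an outcome is a sum over copies, so the rule optimizes in each copy separately. With probability at least $N^{-2/5}$, the true DAG in a given copy is one of the two belonging to the edge $H_0$. In that event Lemma 2.3 shows that the successive experiments leave $\mathbf C(H_{t-1}),\ldots,\mathbf C(H_0)$. The number of such copies is binomial with mean at least $N^{1/10}/2$. Chebyshev's inequality gives 2. □

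A simpler version of the construction applies to the minimax rule.

**Proposition 2.5** *For $N\ge10$ there is a 2-tree $H$ on at most $N$ vertices such that the minimax rule needs at least $\log\log N-2$ experiments in the worst case on $\mathbf C(H)$.*

**Proof:** At each level place $2M$ ears on every edge, where $M=|\mathbf C(H_j)|$. The largest class of $I_0$ has size $M$. As in Lemma 2.3, cutting an old edge creates a class of size at least $M+1$. So does putting a new ear on the same side as all the old vertices. Hence the rule chooses $I_0$ or its complement, and it needs $t+1$ experiments on $\mathbf C(H_t)$.

Each level replaces $M$ by $M+4M^2\le5M^2$, so $H_t$ has at most $10^{2^t}$ vertices. Take the largest $t$ with $10^{2^t}\le N$. □

## 3 THE NUMBER OF GREEDY EXPERIMENTS FOR ARBITRARY DAGs

We now allow arbitrary candidate sets and priors. Call an experiment *informative* if it has at least two classes. Any two DAGs are distinguished by some experiment, so both rules choose only informative experiments. This alone gives a linear bound.

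**Lemma 3.1** *A strategy that chooses only informative experiments uses at most $N$ of them. If the candidates are Markov equivalent, it uses at most $N-1$.*

**Proof:** After experiments $I_1,\ldots,I_t$, put two variables in the same *cell* if no experiment has separated them. Let $A$ be the set of variables randomized in all of these experiments, so that initially $A$ contains every variable. The set $A$ is a cell or is empty.

Let $G,G'$ be surviving candidates, let $c\notin A$, and choose $I_i$ not containing $c$. If $a$ is in the cell of $c$, then $I_i$ reveals whether $a,c$ are adjacent. We also have:

(∗) If $a$ is in another cell, then $G$ and $G'$ agree on the presence of $a\to c$.

Indeed, if $a\in I_i$, that experiment reveals it. If $a\notin I_i$, that experiment reveals adjacency, and an experiment separating $a,c$ reveals direction.

We claim that a union of cells $I\supseteq A$ is uninformative. By the preceding remarks $G_I$ and $G'_I$ have the same skeleton. Suppose $a\to c\leftarrow b$ is an unshielded collider of $G_I$, but $c\to b$ in $G'$. By (∗), $b$ and $c$ share a cell. Choose $I_i$ not containing $c$. Since $G$ and $G'$ had the same outcome there, $a,b$ must be adjacent in $G_{I_i}$. Their edge is absent from $G_I$, so it is $b\to a$ with $a\in I\setminus I_i$. Now (∗) gives $b\to a\to c$ in $G'$, which closes a cycle. This proves the claim.

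An informative experiment therefore splits a cell or makes $A$ empty. The first can happen at most $N-1$ times and the second at most once. For equivalent candidates we may regard the empty experiment as already performed. □

The minimax rule can come within a logarithmic factor of this bound.

**Theorem 3.2** *For all large $N$ there is a set of candidates on $N$ variables for which two adaptive experiments suffice, while the minimax rule needs $\lfloor N/(10\log N)\rfloor$ experiments in the worst case.*

**Proof:** Let $t=\lfloor N/(10\log N)\rfloor$ and $m=\lfloor N/4\rfloor$. For large $N$ we have $3m+1+2t\le N$ and $(2N^2)^t\le2^m$. Reserve a set $S$ of $m$ variables that will never have parents. Reserve a disjoint set $X_0$ consisting of $m$ disjoint pairs and one more variable $y_0$. Let $\mathbf C_0$ contain only the empty DAG.

We construct sets $X_j$ and candidate sets $\mathbf C_j$ such that every edge of every member of $\mathbf C_j$ points into $X_j$. Given these, put $W=|\mathbf C_j|$ and $X_{j+1}=X_j\cup\{z,q\}$, where $z,q$ are unused variables. Obtain $\mathbf C_{j+1}$ by adding to $\mathbf C_j$ the following families, each of $2W$ DAGs. They have no edges other than those listed.

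- $\mathbf F_z$: the variable $z$ has one of $2W$ nonempty parent sets in $S$.
- $\mathbf F_q$: the variable $q$ has one of $2W$ nonempty parent sets in $S$.
- $\mathbf F_0$: the $m$ pairs are joined by a matching, oriented in one of $W$ ways; $z$ and $y_0$ are joined in either direction; and $q$ carries a label.
- $\mathbf F_{v,y}$, for each ordered pair of distinct $v,y\in X_j$: the variable $v$ has one of $W$ parent sets in $S$; $z$ and $y$ are joined in either direction; and $q$ carries a label.

A *label* is a nonempty parent set of $q$ in $S$. It is constant within a family, differs between families, and is not used in $\mathbf F_q$. With $x=|X_j|$ we have
$$|\mathbf C_{j+1}|=W\bigl(7+2x(x-1)\bigr)\le2N^2W.$$
This is at most $2^m$ for $j<t$, so there are enough parent sets and orientations.

Consider any experiment $I$ on $\mathbf C_{j+1}$. If $z\in I$ or $q\in I$, then all of $\mathbf F_z$ or all of $\mathbf F_q$ has a single outcome. Suppose instead that $z,q\notin I$. If $I$ is disjoint from $X_j$, it leaves the members of $\mathbf F_0$ unchanged, and these are Markov equivalent. If $X_j$ contains some $v\in I$ and some $y\notin I$, each member of $\mathbf F_{v,y}$ is reduced to its label and the isolated edge $zy$, so that family has a single outcome. In all these cases some class has size at least $2W$.

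The remaining case is $X_j\subseteq I$ with $z,q\notin I$. Then exactly the edges into $z$ and $q$ survive. The members of $\mathbf F_z$ and $\mathbf F_q$ are identified individually. Each labelled family splits into two classes of size $W$. The candidates reduced to the empty graph are exactly those of $\mathbf C_j$. So the largest class has size $W$.

The minimax rule must therefore choose an experiment of this last kind. If the true DAG is empty, the rule passes through $\mathbf C_t,\mathbf C_{t-1},\ldots,\mathbf C_0$ and uses $t$ experiments.

On the other hand, a passive observation determines the skeleton. The edges meeting $S$ have known directions, and in every candidate the other edges form a matching. Randomizing one end of each of them completes the identification. □

This example exploits the rule's reluctance to observe passively. An obvious repair is to make it observe first, so that the remaining candidates are Markov equivalent. The repair helps greatly, but the worst case is still of the order of the square of the fixed bound.

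**Theorem 3.3** *On any set of Markov equivalent candidates with $N\ge2$ variables, the minimax rule uses at most $12\log^2N+80\log N$ experiments.*

**Proof:** Suppose $M\ge2$ candidates remain, and put $L=\log M$. A DAG with a given skeleton is determined by a topological order, so $L\le N\log N$.

For candidates $G,G'$, consider the graph formed by the edges on which they disagree. Let $n(G,G')$ be its number of nonisolated vertices. A uniformly random experiment leaves a connected component with $k\ge2$ vertices uncut with probability $2^{1-k}\le2^{-k/2}$. By Lemma 2.1, it fails to distinguish $G,G'$ with probability at most $2^{-n(G,G')/2}$.

Given $G$, the DAG $G'$ is determined by listing those $n(G,G')$ vertices in a topological order of $G'$. Put $r=L/(2\log N)$. Then at most $2N^r=2\sqrt M$ candidates $G'$ have $n(G,G')\le r$. The expected number of ordered pairs that share a class is therefore at most
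$$2M^{3/2}+M^22^{-r/2}\le3M^{2-1/(4\log N)}.$$
A class of size $s$ contains $s^2$ such pairs. So after the minimax experiment, whatever its outcome, the new value $L'$ satisfies
$$L'\le L-\frac{L}{8\log N}+1.$$
While $L\ge16\log N$, each experiment multiplies $L$ by at most $1-1/(16\log N)$. This phase lasts at most $16\log N\ln N\le12\log^2N$ experiments.

A random experiment also distinguishes any two distinct candidates with probability at least $1/2$. So the expected number of pairs sharing a class is at most $M+M(M-1)/2\le3M^2/4$. This gives $L'\le L-1/5$, and at most $80\log N$ further experiments are used. □

For the matching lower bound we use complete DAGs, written as orderings of the variables. Complete DAGs on the same variables are Markov equivalent.

**Lemma 3.4** *Let $\mathbf C$ be a set of $M$ orderings of $n\ge1$ variables, and let $k\ge1$ satisfy $(k!)^2\ge M$. There is a set $\mathbf C'$ of $M+(n+1)(2k)!$ orderings of $n+2k+1$ variables on which every minimax experiment has a copy of $\mathbf C$ as one of its classes.*

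**Proof:** Let $V$ be the original variables. Add a variable $z$ and a set $B$ of $2k$ variables. Fix orderings $\sigma$ of $V$ and $\beta$ of $B$. The set $\mathbf C'$ has two parts.

- The *core* consists of the orderings $\beta\,z\,\pi$ with $\pi\in\mathbf C$.
- A *decoy* is $\sigma$ with $z$ inserted anywhere, followed by any ordering of $B$.

Suppose $I$ fails to separate $z$ from some $y\in V$, and let $p=|I\cap B|$. Take the decoys in which $z$ is immediately before or after $y$, and in which $B\cap I$ precedes $B\setminus I$. They agree on all cut edges, and there are $2\,p!\,(2k-p)!\ge2(k!)^2$ of them.

Suppose instead that $I$ separates $z$ from all of $V$. Then no edge within $V$ is cut, so the core has a single outcome. No decoy shares that outcome. For any $b\in B$ is separated from $z$ or from $V$, and it precedes both in the core but follows both in a decoy.

If such an $I$ also contains exactly half of $B$, then a decoy is determined by its outcome together with the internal orders of the two halves of $B$. All classes then have size at most $(k!)^2$. Hence every minimax experiment separates $z$ from all of $V$ and leaves the core as one class. Any later experiment $J$ partitions the core just as $J\cap V$ partitions $\mathbf C$. □

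**Theorem 3.5** *For all large $N$ there is a set of Markov equivalent candidates on $N$ variables for which the minimax rule needs at least $\lfloor(\log N)^2/30\rfloor$ experiments in the worst case.*

**Proof:** Let $t=\lfloor(\log N)^2/30\rfloor$, and put
$$k_1=\lceil N^{1/3}\rceil,\qquad k_{j+1}=k_j+\left\lceil\frac{5k_j}{\log N}\right\rceil.$$
Starting from one ordering of one variable, we apply Lemma 3.4 with $k_1,\ldots,k_t$ in turn.

For large $N$ we have $k_{j+1}\le(1+6/\log N)k_j$, and so $k_t\le k_1e^{(\log N)/5}\le N^{2/3}$. The construction uses at most $1+t(2N^{2/3}+1)\le N-2$ variables. Leave the others isolated.

It remains to check the hypothesis of the lemma at each step. Let $M_j$ be the number of orderings after step $j$, with $M_0=1$. Suppose $M_{j-1}\le(k_j!)^2$. Since $N\le2^{k_j}$,
$$M_j\le N\,(2k_j)!\le N\,4^{k_j}(k_j!)^2\le8^{k_j}(k_j!)^2.$$
Also
$$\left(\frac{k_{j+1}!}{k_j!}\right)^2\ge\left(N^{2/3}\right)^{5k_j/\log N}\ge8^{k_j}.$$
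Hence $M_j\le(k_{j+1}!)^2$, as required.

If the truth is the ordering that lies in the core at every level, each minimax experiment undoes exactly one step of the construction. □

Together, Theorems 3.3 and 3.5 show that the worst case of the minimax rule over Markov equivalent candidates is $\Theta(\log^2N)$.

We turn to the information rule. Here it matters whether we ask for high confidence or for certainty.

**Theorem 3.6** *For any prior on Markov equivalent candidates, the expected posterior entropy after $t$ experiments of the information rule is at most $2^{-t}N\log N$. The same quantity bounds the probability that a most probable candidate is wrong. For a uniform prior, it also bounds the probability that more than one candidate remains.*

**Proof:** We use Shearer's inequality (Chung et al., 1986). If a family of index sets contains each index in half of its members, then the average entropy of the corresponding subvectors of a discrete random vector is at least half the entropy of the whole vector.

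Apply this to the vector of edge directions. Each edge is cut by half of all experiments, so by Lemma 2.1 some outcome carries at least half the current entropy. The rule therefore at least halves the expected entropy at each step. The initial entropy is at most $N\log N$.

A distribution with largest probability $p$ has entropy at least $-\log p\ge1-p$. A uniform distribution on two or more points has entropy at least 1. Taking expectations gives the last two claims. □

For certainty under a general prior, Lemma 3.1 cannot be improved.

**Theorem 3.7** *For every $N\ge2$ and $0<\varepsilon<1$ there are a prior on the complete DAGs, proportional to a product of positive edge weights, and a DAG $G^*$ of prior probability at least $1-\varepsilon$, with the following property. If $G^*$ is true, one experiment suffices to identify it, but the information rule uses $N-1$.*

**Proof:** Number the variables $1,\ldots,N$, and let $G^*$ be their natural order. Randomizing the even variables reveals every edge $i\to i+1$, which identifies $G^*$.

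For $i<j$, give $i\to j$ weight 1 and $j\to i$ weight $\theta_i>0$. Let $R_i$ be the number of parents of $i$ among $i+1,\ldots,N$. Orderings correspond bijectively to vectors $(R_1,\ldots,R_{N-1})$ with $0\le R_i\le N-i$. So the $R_i$ are independent, and $\Pr(R_i=r)$ is proportional to $\theta_i^r$.

Consider the posterior given $R_1=\cdots=R_{i-1}=0$. Fix $\theta_i$ and let all later weights tend to zero. The limit is supported on the orderings obtained by inserting $i$ somewhere in $i+1,\ldots,N$. An experiment separating $i$ from all later variables distinguishes all these orderings. Any other experiment confuses two of them, and so has strictly smaller entropy.

There are finitely many experiments, and their entropies are continuous in the weights. Hence there is an $\eta_i>0$, depending on $\theta_i$, such that if all later weights are below $\eta_i$, every most informative experiment separates $i$ from all later variables. Under $G^*$, such an experiment reveals exactly that $R_i=0$.

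Choose the weights successively with
$$0<\theta_i<\min(\varepsilon/N,\eta_1,\ldots,\eta_{i-1}).$$
Under $G^*$ the rule then learns one $R_i$ per experiment and uses $N-1$ experiments. Finally, $\Pr(R_i=0)\ge1-\theta_i$, so $G^*$ has probability at least $1-\varepsilon$. □

## 4 DISCUSSION

Greedy use of prior knowledge is not a safe improvement on the design of Eberhardt et al. In Theorems 3.2 and 3.7 it costs exponentially more experiments than ignoring the knowledge altogether. In Theorem 3.7 the information rule gains nothing from simultaneous randomization and falls back to $N-1$, the bound for single interventions. These failures occur with exact optimization and perfect data, so neither more computation nor larger samples would remove them. Alternating greedy experiments with those of the fixed design does restore a logarithmic guarantee.

The results have several limitations. The lower bounds that exceed $\log N$ use specially constructed candidate sets or priors. Theorem 3.7 concerns the cost of confirming a graph that is already very probable, and Theorem 3.6 shows that, for equivalent candidates, any fixed level of confidence is reached in $O(\log N)$ experiments. Theorem 2.4 has neither restriction, but its bound is asymptotic and says little about small systems.

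Two gaps remain. For the minimax rule on unrestricted candidates, a factor of order $\log N$ separates Theorem 3.2 from Lemma 3.1. For the information rule under a uniform prior on an equivalence class with at most two parents per variable, a factor of order $\log\log N$ separates Theorem 2.4 from Theorem 3.6.

Finally, the decoys of Lemma 3.4 depend on disjunctive knowledge: either the order of $B$ is fixed or the order of $V$ is. We have not been able to reproduce this within a whole Markov equivalence class. We conjecture that on such a class the minimax rule always finishes in $O(\log N)$ experiments.
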